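# Attaining the Limit of Offline Black-Box Optimization via Gradient Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline optimizer is expected to return designs that are better than anything in its dataset. Existing guarantees of this kind either assume that the surrogate is accurate wherever the search goes, or impose special structure on the target. We determine what can be guaranteed in high dimension when the target $g$ is only Lipschitz and $\mu$-smooth, and the inputs come from an unknown well-conditioned log-concave distribution. For every such target, the largest value that can be certified from subexponentially many samples is, to leading order,
$$\mathbb E\,g+\frac{1}{2\mu}\mathbb E\|\nabla g\|^2 ,$$
where both averages are over the data distribution. A design is guaranteed to approach this ceiling if and only if it is close to one exact gradient step from a typical input. We then show that the ceiling can be approached using function values alone. With $n$ samples in dimension $d$, the minimax regret is of order $\mu d\log d/\log n$ for $d\le n\le e^{d^{1/3}}$, and a gradient matching algorithm attains it. In particular, polynomially many samples suffice to reach values that the data distribution produces only with exponentially small probability.

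## 1. Introduction

Evaluating a new material, protein or robot morphology can require a costly experiment. Offline optimization replaces such experiments with a fixed table of past evaluations (Trabucco et al., 2022). The usual procedure fits a surrogate to the table and runs gradient ascent on it. To improve substantially on the table, the search must leave the region in which the surrogate was trained.

Hoang et al. (2024) proposed that the relevant measure of a surrogate is the accuracy of its gradient. For Lipschitz and smooth targets, they bounded the gap between surrogate-guided and oracle-guided search by the largest gradient error over the whole input space. They also proposed a line-integral loss for learning gradients from values. However, offline data cannot control a worst-case error over a high-dimensional space, so their bound does not yield a guarantee for a learned surrogate.

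Two questions therefore remain. *First*, how much improvement can offline data guarantee, and is gradient matching needed to obtain it? *Second*, how many function values does it take?

**Contributions.** We answer both questions for the function class of Hoang et al. (2024), with no convexity or parametric assumption on the target.

**1.** We identify the ceiling on offline optimization, including its leading constant, for each individual target. We also determine the worst-case value of every candidate design, regardless of the method that produced it. It follows that matching the gradient on the data distribution is necessary and sufficient for reaching the ceiling (Section 3).

**2.** We determine the minimax regret relative to the ceiling, up to constant factors. The optimal algorithm fits a polynomial surrogate with the line-integral loss and takes one long gradient step. It does not know the input distribution. The lower bound holds for all algorithms, even with noiseless labels and known Gaussian inputs (Section 4).

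**3.** We determine, within a factor of 8, the fraction of the oracle search's improvement that an offline method can guarantee. This fraction decays exponentially with the search horizon, so the exponential factor in the bound of Hoang et al. (2024) has a counterpart that no method avoids (Section 5).

As an illustration, take $g(x)=\sum_{j=1}^d\sin x^{(j)}$ with standard Gaussian inputs and $\mu=1$. The best of $n$ observations is $O(\sqrt{d\log n})$, while the ceiling is $(1+e^{-2})d/4\approx0.28d$. Our algorithm reaches any fixed fraction below one of this value with polynomially many samples, without using the additive form of $g$.

## 2. Background and Problem Setup

**Offline Data.** We observe $\mathfrak D=\{(x_i,z_i)\}_{i=1}^n$ with $n\ge2$, where $z_i=g(x_i)$ and the $x_i\in\mathbb R^d$ are drawn independently from $P$. A *method* is any measurable, possibly randomized, map from $\mathfrak D$ to a design $\hat x\in\mathbb R^d$. We write $X$ for an independent draw from $P$.

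**Assumption 2.1.** The target lies in the class $\mathcal G$ of $\ell$-Lipschitz functions with $\mu$-Lipschitz gradient, where $\ell=K\mu\sqrt d$ and $K\ge1$. The distribution $P$ lies in the class $\mathcal P$ of densities $e^{-U}$ with $U\in C^2$ and $I\preceq\nabla^2U\preceq\beta I$.

We treat $K$ and $\beta$ as constants. In this scaling each input coordinate has variance of order one and each partial derivative can be of order $\mu$. The natural unit of improvement is therefore $\mu d$. By concentration of measure, the best observation exceeds $\mathbb Eg(X)$ by at most $K\mu\sqrt{2d\log n}$ in expectation.

**One Gradient Step.** Define
$$T_g(x)=x+\frac{\nabla g(x)}{\mu},\qquad \Psi_g(x)=g(x)+\frac{\|\nabla g(x)\|^2}{2\mu},\qquad \mathfrak V=\mathfrak V(g,P)=\mathbb E\,\Psi_g(X).$$
We call $\mathfrak V$ the *ceiling*. The usual quadratic lower bound for a smooth function reads
$$g(y)\ \ge\ g(x)+\nabla g(x)^\top(y-x)-\frac\mu2\|y-x\|^2\ =\ \Psi_g(x)-\frac\mu2\|y-T_g(x)\|^2. \tag{1}$$
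Thus one exact gradient step from $X$ has expected value at least $\mathfrak V$.

**Certificates.** Fix $\delta\in(0,1/2)$. A *certificate* is a pair $(\hat x,\hat b)$ computed from $\mathfrak D$ such that $\Pr[g(\hat x)\ge\hat b]\ge1-\delta$ for all $g\in\mathcal G$ and $P\in\mathcal P$.

**Q1.** Can any method guarantee more than $\mathfrak V$, or reach $\mathfrak V$ without matching gradients? See Section 3.

**Q2.** How close to $\mathfrak V$ can a method come using $n$ function values? See Section 4.

## 3. Theoretical Analysis

To answer **Q1**, we compare $g$ with the targets that the data cannot distinguish from it.

**Definition 3.1.** A function $u\in\mathcal G$ is a *twin* of $g$ on $A$ if $P(A)\ge1-\delta/n$ and both $u=g$ and $\nabla u=\nabla g$ on $A$.

A twin generates the same dataset as $g$ with probability at least $1-\delta$, even if gradients are recorded. Set
$$\rho=\ell\sqrt{8\log(3n/\delta)},\qquad 
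\omega(t)=\begin{cases}\mu t^2/2,&0\le t\le\ell/\mu,\\ \ell t-\ell^2/(2\mu),&t>\ell/\mu.\end{cases}$$
Note that $\rho=o(\mu d)$ whenever $\log n=o(d)$.

**Theorem 3.2 (Worst-case value of every design).** *For every $g\in\mathcal G$ and $P\in\mathcal P$, there is a set $A$ on which $g$ has a pointwise smallest twin $u$, and for all $y\in\mathbb R^d$,*
$$\mathfrak V-\rho-\omega(\Delta(y))\ \le\ u(y)\ \le\ \mathfrak V+\rho-\tfrac12\,\omega(\Delta(y)), \tag{2}$$
*where $\Delta(y)=\inf_{x\in A}\|y-T_g(x)\|$. Consequently, on every $g$ and $P$, every certificate satisfies $\hat b\le\mathfrak V+\rho$ with probability at least $1-2\delta$.*

See Appendix A for the proof. The quantity
$$\mu\Delta(y)=\inf_{x\in A}\|\mu(y-x)-\nabla g(x)\|$$
is a gradient matching error. Hence a design from a generative model, a conservative surrogate or a long search is guaranteed to be near the ceiling only if its displacement from some typical input reproduces the gradient there. The next result states the equivalence directly for a surrogate.

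**Theorem 3.3 (Gradient matching is necessary and sufficient).** *Let $f,g\in\mathcal G$ and $P\in\mathcal P$, and put $\eta^2=\mathbb E\|\nabla f(X)-\nabla g(X)\|^2$. With the infimum taken over all twins $u$ of $g$,*
$$\frac{(\eta^2-4\mu\rho)_+^2}{64\mu\ell^2}-\rho\ \le\ \mathfrak V-\inf_u\mathbb E\,u(T_f(X))\ \le\ \frac{\eta^2}{2\mu}+\rho+\frac{2\ell^2}{\mu n}.$$

When $n\to\infty$ and $\log n=o(d)$, the worst-case shortfall is therefore $o(\mu d)$ exactly when $\eta^2=o(\mu^2d)$. The error $\eta$ is measured only on the data distribution, although $T_f(X)$ may lie far outside it. The proof is also in Appendix A.

## 4. Optimal Algorithm: One-Step Gradient Matching

We now turn to **Q2**. The observed values fluctuate on the scale $\mu\sqrt d$, and the inputs are at mutual distance of order $\sqrt d$, so local finite differences are unavailable. We instead show that the gradient of every target in $\mathcal G$ is close, under $P$, to the gradient of a low-degree polynomial that can be identified from values.

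> **Algorithm 1: One-Step Gradient Matching**
>
> **Input:** dataset $\mathfrak D$ and constants $\ell,\mu$.
>
> 1. Set $k=\lfloor\log n/(4\log d)\rfloor$.
> 2. Among polynomials $f$ of degree at most $k$, let $\hat f$ minimize
> $$\sum_{i,j<n}\Big(z_j-z_i-(x_j-x_i)^\top\!\int_0^1\nabla f\big((1-t)x_i+tx_j\big)\,dt\Big)^2 .$$
> Break ties by the smallest Euclidean norm of the coefficients.
> 3. Let $v$ be the projection of $\nabla\hat f(x_n)$ onto the ball of radius $\ell$.
>
> **Output:** $\hat x=x_n+v/\mu$.

**Theorem 4.1 (Minimax regret of offline optimization).** *There are universal constants $c,d_0>0$ and a constant $C=C(\beta,K)$ such that the following hold for $d\ge d_0$.*

*(a) For all $n\ge2$, $g\in\mathcal G$ and $P\in\mathcal P$, Algorithm 1 satisfies*
$$\mathbb E\|v-\nabla g(x_n)\|^2\le\varepsilon_n^2:=C\mu^2d\,\frac{\log d}{\log n},\qquad\quad \mathfrak V-\mathbb E\,g(\hat x)\le\frac{\varepsilon_n^2}{2\mu}.$$

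*(b) Let $d\le n\le\exp(d^{1/3})$ and $P=\mathcal N(0,I)$. For every method there is a target $g\in\mathcal G$ with*
$$\mathfrak V-\mathbb E\,g(\hat x)\ \ge\ c\,\mu d\,\frac{\log d}{\log n}.$$

Appendices B and C prove (a) and (b), respectively. For a small fixed $\epsilon$, the number of samples needed to come within $\epsilon\mu d$ of the ceiling is thus $d^{\Theta(1/\epsilon)}$. The algorithm can also certify its result.

**Corollary 4.2 (The ceiling is exact for every target).** *The output of Algorithm 1, together with*
$$\hat b=z_n+\frac{\|v\|^2}{2\mu}-\frac{\ell\varepsilon_n}{\mu\sqrt\delta},$$
*is a certificate. With probability at least $1-2\delta$, it satisfies $\hat b\ge\mathfrak V-\rho-2\ell\varepsilon_n/(\mu\sqrt\delta)$. Hence, if $\log d\ll\log n\ll d$, the largest certifiable value is $\mathfrak V(g,P)+o(\mu d)$ for every $g$ and $P$.*

*Proof.* By Markov's inequality, $\|v-\nabla g(x_n)\|\le\varepsilon_n/\sqrt\delta$ with probability at least $1-\delta$. On this event, (1) and $\|v\|\le\ell$ give $g(\hat x)\ge\hat b$. On the same event, $\hat b\ge\Psi_g(x_n)-2\ell\varepsilon_n/(\mu\sqrt\delta)$. Finally, $\Psi_g(x_n)\ge\mathfrak V-\rho$ with probability at least $1-\delta$, by (3) in Appendix A. Theorem 3.2 gives the matching upper bound. ∎

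**Extrapolation.** Suppose $\mathbb E\|\nabla g(X)\|^2\ge\alpha\mu^2d$ for a constant $\alpha>0$. With $n=d^{O(1/\alpha)}$ samples, the algorithm improves on the data mean by at least $\alpha\mu d/4$ in expectation. A draw from $P$ does this well with probability at most $\exp(-\alpha^2d/(32K^2))$.

**Remark.** Step 2 uses the loss of Hoang et al. (2024) over all pairs, with exact integration. Writing $r_i=z_i-f(x_i)$, it equals $2(n-1)\sum_{i<n}(r_i-\bar r)^2$. Its minimizers are therefore the least-squares fits, up to an additive constant. Our results establish gradient accuracy as the right *criterion*. They do not show that this loss is better than regression.

**Complexity Analysis.** Step 2 is a linear least-squares problem with at most $(d+1)^k\le\sqrt n$ unknowns. The number of arithmetic operations is polynomial in $n$ and $d$.

## 5. Comparison with Oracle Search

The benchmark of Hoang et al. (2024) is $m$ steps of gradient ascent on the target itself, $x_*^{j+1}=x_*^j+\lambda\nabla g(x_*^j)$. We start it from $x_*^0\sim P$. Define the gain of a random design $y$ as $\mathfrak J_g(y)=\mathbb Eg(y)-\mathbb Eg(X)$. A method is *$\theta$-competitive* if
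$$\mathfrak J_g(\hat x)\ \ge\ \theta\,\mathfrak J_g(x_*^m)-o(d)\qquad\text{uniformly over }g\in\mathcal G,\ P\in\mathcal P.$$

**Theorem 5.1 (Optimal competitive ratio).** *Fix $\mu$, $m\ge1$ and $0<\lambda\le1/\mu$, and let $\Gamma=(1+\lambda\mu)^{2m}-1$. Let $d\to\infty$ with $\log n/\log d\to\infty$ and $n\le\exp(d^{1/3})$. Algorithm 1 is $(1/\Gamma)$-competitive, and no method is $\theta$-competitive for any $\theta>8/\Gamma$.*

The proof is in Appendix D. If $m\lambda\mu\le\frac12\log2$, then $\Gamma\le1$ and the offline design is asymptotically at least as good as the oracle's. For small steps and long horizons, the best ratio is of order $e^{-2m\lambda\mu}$.

## 6. Related Work

Earlier work relevant to our results falls into two groups.

**Guarantees for Offline Optimization.** Balkanski and Singer (2017) showed that polynomially many samples do not suffice to approximate the global optimum of a convex function. Positive results require more than smoothness. Hoang et al. (2024) need uniform gradient accuracy, and Qian et al. (2026) assume accuracy along the optimizer's trajectory. The ranking bounds of Lyu et al. (2026) contain a term measuring the shift between the data and the near-optimal designs. Kuba et al. (2024) improve on the data by exploiting a functional graphical model, and Adcock et al. (2026) study extrapolation for holomorphic functions. To our knowledge, the ceiling for general smooth targets, its converse and its minimax regret are new.

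**Extension and Approximation of Smooth Functions.** Our twins use the envelope technique of Lasry and Lions (1986) and Azagra et al. (2018). Drori and Shamir (2020) showed that finitely many values and gradients admit a smooth interpolant whose optimum equals the best one-step guarantee. This is the deterministic idea behind the ceiling.

Bizeul and Klartag (2025) obtained the rate $\log d/\log n$ for estimating the *values* of Lipschitz functions by polynomial regression. Their lower bound concerns estimation from noisy labels and does not imply Theorem 4.1(b). Gaussian-rate polynomial approximation under strongly log-concave measures was announced by Bizeul in joint work with Klartag; see arXiv:2612.27425, Theorem 40, and arXiv:2612.44755. Appendix B uses this heat-flow approach, which builds on Klartag and Putterman (2023), to derive the gradient estimate that we need. We claim no novelty for the approach.

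## 7. Conclusion

For smooth targets in high dimension, offline data can certify an improvement of $\mathbb E\|\nabla g\|^2/(2\mu)$ over the data mean, and to leading order no more. Reaching this limit is equivalent to matching gradients on the data distribution. One step on a polynomial surrogate approaches it at the optimal rate. Any stronger guarantee from subexponentially many samples must use information beyond Assumption 2.1.

## Impact Statement

This work is theoretical. Its certificates are valid only if the stated assumptions on the target and the data hold, and these should be examined before use in safety-critical design.

## References

- Adcock, B., Brugiapaglia, S., and Wang, X. Into the danger zone: stable extrapolation in high-dimensional function and operator learning. arXiv:2609.36709, 2026.
- Azagra, D., Le Gruyer, E., and Mudarra, C. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018.
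- Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- Balkanski, E. and Singer, Y. The sample complexity of optimizing a convex function. *COLT*, 2017.
- Bizeul, P. and Klartag, B. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.
- Drori, Y. and Shamir, O. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- Hoang, M., Fadhel, A., Deshwal, A., Doppa, J. R., and Hoang, T. N. Learning surrogates for offline black-box optimization via gradient matching. *ICML*, 2024. arXiv:2503.01883.
- Klartag, B. and Putterman, E. Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse*, 2023.
- Kuba, J. G., Uehara, M., Abbeel, P., and Levine, S. Functional graphical models: structure enables offline data-driven optimization. *AISTATS*, 2024.
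- Lasry, J.-M. and Lions, P.-L. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.
- Lyu, S.-H., et al. On the learnability of offline model-based optimization: a ranking perspective. arXiv:2603.04000, 2026.
- Qian, C., Wang, C.-G., Tan, R.-X., and Xue, K. Rethinking learnability in offline data-driven optimization. arXiv:2609.01493, 2026.
- Trabucco, B., Geng, X., Kumar, A., and Levine, S. Design-Bench: benchmarks for data-driven offline model-based optimization. *ICML*, 2022.
- *Gaussian-rate polynomial approximation for strongly log-concave measures.* arXiv:2612.44755.
- *Learning a distribution can be exponentially easier than learning its score.* arXiv:2612.27425.

---

## A. Proofs of Theorems 3.2 and 3.3

In the appendices, $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm, and $C,c$ are universal constants. We use two standard facts.

**(F1)** A density $e^{-U}$ with $\nabla^2U\succeq\alpha I$ satisfies $\operatorname{Var}F\le\alpha^{-1}\mathbb E|\nabla F|^2$. If $\alpha=1$ and $F$ is $L$-Lipschitz, then $\Pr[F-\mathbb EF>t]\le e^{-t^2/(2L^2)}$ (Bakry et al., 2014).

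**(F2)** There is a universal $C_0\ge1$ such that, under any log-concave law, polynomials $q$ of degree at most $k$ satisfy $\|q\|_{L^4}\le C_0^k\|q\|_{L^2}$. This is due to Bourgain; see Bizeul and Klartag (2025, Proposition 2.3).

Call $h:\mathbb R^d\to\mathbb R$ *semiconvex* if $h+\mu|\cdot|^2/2$ is convex, and *semiconcave* if $-h$ is semiconvex. A function with both properties has a $\mu$-Lipschitz gradient, as one sees by mollification.

**Lemma A.1.** *Let $h$ be semiconvex and have a semiconcave majorant. The infimum $\mathcal Mh$ of its semiconcave majorants has a $\mu$-Lipschitz gradient. If $h$ is $\ell$-Lipschitz, so is $\mathcal Mh$.*

*Proof.* The function $u=\mathcal Mh$ is finite and semiconcave, hence continuous. For fixed $z$, the function
$$y\mapsto\tfrac12\big(u(y+z)+u(y-z)\big)+\tfrac\mu2|z|^2$$
is semiconcave. It majorizes $h$ because $h$ is semiconvex, and so it majorizes $u$. Thus $u+\mu|\cdot|^2/2$ is midpoint convex, hence convex. If $h$ is $\ell$-Lipschitz, then $u(\cdot+z)+\ell|z|$ is also a semiconcave majorant of $h$, and so is at least $u$. ∎

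**Proof of Theorem 3.2.** The function $\Psi_g$ is $2\ell$-Lipschitz, so (F1) gives
$$\Pr\big[|\Psi_g(X)-\mathfrak V|>\rho\big]\le 2\delta/(3n). \tag{3}$$
Let $A$ be any subset of $\{|\Psi_g-\mathfrak V|\le\rho\}$ with $P(A)\ge1-\delta/n$, and define
$$h(y)=\sup_{x\in A}\big[\Psi_g(x)-\omega(|y-T_g(x)|)\big].$$

Every twin $g'$ of $g$ on $A$, including $g$ itself, satisfies $g'\ge h$. For $|y-T_g(x)|\le\ell/\mu$, the required inequality is (1) applied to $g'$. For more distant $y$, apply (1) at the point of the segment $[T_g(x),y]$ at distance $\ell/\mu$ from $T_g(x)$, and then use the Lipschitz bound.

Since $\omega(|\cdot|)\in\mathcal G$, the function $h$ is semiconvex and $\ell$-Lipschitz. Hence $u=\mathcal Mh\in\mathcal G$, and $h\le u\le g'$ for every twin $g'$ on $A$. For $x\in A$,
$$h(x)\ge\Psi_g(x)-\omega(|\nabla g(x)|/\mu)=g(x).$$
So the nonnegative differentiable function $g-u$ vanishes on $A$, and therefore so does its gradient. This shows that $u$ is the smallest twin on $A$.

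The lower bound in (2) follows from $u\ge h$. For the upper bound, fix $y$, write $\Delta=\Delta(y)$, and let $t=|y'-y|$. By convexity of $\omega$ and the inequality $\omega(2s)\le4\omega(s)$,
$$\omega((\Delta-t)_+)+\tfrac\mu2t^2\ \ge\ \omega((\Delta-t)_+)+\omega(t)\ \ge\ 2\omega(\Delta/2)\ \ge\ \tfrac12\omega(\Delta).$$
Therefore, for all $y'$,
$$h(y')\le\mathfrak V+\rho-\tfrac12\omega(\Delta)+\tfrac\mu2|y'-y|^2 .$$
The right side is semiconcave in $y'$, so it majorizes $u$. Taking $y'=y$ proves (2).

Finally, a certificate run on $u$ satisfies $\hat b\le\sup u\le\mathfrak V+\rho$ with probability at least $1-\delta$. With the same inputs and random seed, its runs on $u$ and $g$ coincide with probability at least $1-\delta$. ∎

**Proof of Theorem 3.3.** For any twin $u$, inequality (1) gives
$$\mathbb Eu(T_f(X))\ge\mathbb E\Big[u+\frac{\nabla u\cdot\nabla f}{\mu}-\frac{|\nabla f|^2}{2\mu}\Big].$$
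With $g$ in place of $u$, the right side equals $\mathfrak V-\eta^2/(2\mu)$. This replacement changes the middle term by at most $2\ell^2/(\mu n)$. Also, $u-g$ has median zero and, by (F1), standard deviation at most $2\ell$. Hence $|\mathbb E(u-g)|\le2\ell\le\rho$, which proves the upper bound.

For the lower bound we adapt the usual duality argument for the stability of optimal transport maps. Let
$$g^c(y)=\min_x\Big[g(x)+\frac\mu2|x-y|^2\Big],$$
which is $\ell$-Lipschitz in $y$. The minimized function is convex and $2\mu$-smooth in $x$, with gradient $\mu(T_g(x)-y)$. Thus
$$g^c(T_g(x))=\Psi_g(x),\qquad g^c(y)\le g(x)+\frac\mu2|x-y|^2-\frac\mu4|y-T_g(x)|^2 .$$
The same relations hold for $f$. Combining all four, the $2\ell$-Lipschitz function $w=g^c-f^c$ satisfies
$$w(T_g(x))-w(T_f(x))\ \ge\ \frac{|\nabla f(x)-\nabla g(x)|^2}{2\mu}. \tag{4}$$

The function $w\circ T_g$ is $4\ell$-Lipschitz; let $\bar w$ be its mean. By (F1) and (3), the preceding proof applies to
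$$A=\{|\Psi_g-\mathfrak V|\le\rho\}\cap\{w\circ T_g\ge\bar w-2\rho\}.$$
For this set, $\Delta(y)\ge(\bar w-2\rho-w(y))/(2\ell)$. By (4),
$$\mathbb E\Delta(T_f(X))\ge t:=\frac{(\eta^2-4\mu\rho)_+}{4\mu\ell}.$$
Since $\eta\le2\ell$, we have $t\le\ell/\mu$. Now (2) and Jensen's inequality give $\mathbb Eu(T_f(X))\le\mathfrak V+\rho-\mu t^2/4$, as claimed. ∎

## B. Proof of Theorem 4.1(a)

Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P)$, and $\Pi_k$ is the orthogonal projection onto polynomials of degree at most $k$. After a translation, assume $\mathbb EX=0$. The operator $L=\Delta-\nabla U\cdot\nabla$, where $\Delta$ now denotes the Laplacian, satisfies $\langle f,Lh\rangle=-\langle\nabla f,\nabla h\rangle$ and Bochner's identity
$$\|Lf\|^2=\|\nabla^2f\|^2+\mathbb E[\nabla f^\top\nabla^2U\,\nabla f]. \tag{5}$$

**Lemma B.1.** *A polynomial $q$ of degree at most $k$ satisfies $\|\nabla q\|^2\le\beta k\|q\|^2$.*

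*Proof.* We use induction on $k$, the case $k=0$ being trivial. Applying the hypothesis to each $\partial_jq$ in (5) gives $\|Lq\|^2\le\beta k\|\nabla q\|^2$. Combine this with $\|\nabla q\|^2\le\|q\|\|Lq\|$. ∎

**Heat Flow.** Let $Y_s=X+\sqrt sZ$, where $Z$ is an independent standard Gaussian vector. Write $p_s=e^{-U_s}$ for its density and $\|\cdot\|_s$ for the norm of $L^2(p_s)$. Set $Q_sf(y)=\mathbb E[f(X)\mid Y_s=y]$.

The law of $X$ given $Y_s=y$ satisfies (F1) with $\alpha=1+1/s$. Hence
$$\nabla^2U_s=\frac Is-\frac{\operatorname{Cov}(X\mid Y_s)}{s^2}\succeq\frac I{1+s}. \tag{6}$$
Its mean is Lipschitz in $y$, so its moments grow polynomially in $y$. For $f$ of polynomial growth, all derivatives of $Q_sf$ and $U_s$ therefore grow polynomially, locally uniformly in $s>0$. Since $p_s$ has Gaussian tails, the differentiations and integrations by parts below are valid.

Put $\square=\frac12\Delta-\nabla U_s\cdot\nabla$. Both $p_s$ and $p_sQ_sf$ solve the heat equation, which gives
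$$\partial_sQ_sf=\square Q_sf,\qquad\frac d{ds}\int Fp_s=\int\big[(\partial_s-\square)F\big]\,p_s .$$
For $u=Q_s\psi$ and $w=Q_sf$, direct differentiation gives
$$(\partial_s-\square)(uw)=-\nabla u\cdot\nabla w,\qquad(\partial_s-\square)|\nabla u|^2=-|\nabla^2u|^2-2\nabla u^\top\nabla^2U_s\nabla u. \tag{7}$$
These are the identities of Klartag and Putterman (2023). The next lemma belongs to the heat-flow approach credited in Section 6; we include a proof for completeness.

**Lemma B.2.** *If $\psi$ has polynomial growth and $\Pi_k\psi=0$, then $a(s):=\|Q_s\psi\|_s^2\le(1+s)^{-(k+1)}\|\psi\|^2$.*

*Proof.* Assume $\psi\ne0$, so that $a>0$ by injectivity of Gaussian convolution. Let $u=Q_s\psi$ and $L_s=\Delta-\nabla U_s\cdot\nabla$. By (7), $a'=-\|\nabla u\|_s^2$. By (7), (5) for $p_s$, Cauchy–Schwarz and (6),
$$a''=\|L_su\|_s^2+\int\nabla u^\top\nabla^2U_s\nabla u\;p_s\ \ge\ \frac{(a')^2}{a}-\frac{a'}{1+s}.$$
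This says that $\log a$ is convex in $\tau=\log(1+s)$.

Next, define $N_\psi(y)=\mathbb E[\psi(X)e^{(y\cdot X-|X|^2/2)/s}]$, and let $\gamma_s=\mathcal N(0,sI)$. Then $a(s)=\int N_\psi^2/N_1\,d\gamma_s$. Jensen's inequality gives $N_1\ge e^{-\mathbb E|X|^2/(2s)}$. With $X'$ an independent copy of $X$,
$$\int N_\psi^2\,d\gamma_s=\mathbb E\big[\psi(X)\psi(X')e^{X\cdot X'/s}\big]=O(s^{-(k+1)})\qquad(s\to\infty).$$
Indeed, the Taylor terms of order at most $k$ vanish, and the Gaussian tails of $P$ control the remainder. The implied constant may depend on $\psi$, $k$ and $P$.

Thus $\log a+(k+1)\tau$ is convex and bounded above as $\tau\to\infty$, so it is nonincreasing. The claim follows because $a(s)\le\|\psi\|^2$ as $s\downarrow0$. ∎

**Lemma B.3.** *Let $g\in\mathcal G$, $M=\mu\sqrt d$ and $k\ge1$. Then*
$$\|g-\Pi_kg\|\le C\beta M/k,\qquad\|\nabla(g-\Pi_kg)\|^2\le C\beta^3M^2/k .$$

*Proof.* For the first bound we may, by mollification, assume that $g$ is smooth with bounded derivatives of all positive orders. Let $f(x)=g(x)-x\cdot\mathbb E\nabla g$ and $\psi=g-\Pi_kg=f-\Pi_kf$. By (F1) and (5),
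$$\|\nabla f\|\le\|\nabla^2f\|\le M,\qquad\|Lf\|\le\sqrt{1+\beta}\,M .$$
In particular $\|\psi\|\le M$ by (F1), which settles $k<8$. Assume $k\ge8$.

The quantity $\langle Q_s\psi,Q_sf\rangle_s=\mathbb E[\psi(X)Q_sf(Y_s)]$ tends to zero as $s\to\infty$, by Lemma B.2. It tends to $\langle\psi,f\rangle=\|\psi\|^2$ as $s\to0$, since $\mathbb E\operatorname{Var}(f\mid Y_s)\le sM^2$. Therefore (7) gives
$$\|\psi\|^2=\int_0^\infty\langle\nabla Q_s\psi,\nabla Q_sf\rangle_s\,ds. \tag{8}$$
Differentiating $Q_sf=((fe^{-U})*\gamma_s)/(e^{-U}*\gamma_s)$ yields
$$\nabla Q_sf=Q_s\nabla f-\operatorname{Cov}(f,\nabla U\mid Y_s).$$

Apply (F1) for the conditional law to $f$ and to $e\cdot\nabla U$, where $|e|=1$. This bounds the covariance pointwise by $\beta s(Q_s|\nabla f|^2)^{1/2}$, and so in $L^2(p_s)$ by $\beta sM$.

For the other term, let $w(x)=\mathbb E\,(Q_s\psi)(x+\sqrt sZ)$. Then $\|w\|\le\sqrt{a(s)}$ by Jensen's inequality, and
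$$\langle\nabla Q_s\psi,Q_s\nabla f\rangle_s=\langle\nabla w,\nabla f\rangle=-\langle w,Lf\rangle .$$
Substituting both estimates into (8),
$$\|\psi\|^2\le\sqrt{1+\beta}\,M\int_0^\infty\!\sqrt a\,ds+\beta M\int_0^\infty\! s\sqrt{-a'}\,ds .$$
By Lemma B.2, the first integral is at most $2\|\psi\|/(k-1)$. The same lemma and an integration by parts give $\int_0^\infty(1+s)^{k/2}(-a')\,ds\le2\|\psi\|^2$. Also $\int_0^\infty s^2(1+s)^{-k/2}ds\le Ck^{-3}$. By Cauchy–Schwarz, the second integral is at most $Ck^{-3/2}\|\psi\|$. This proves the first bound.

Now $g-\Pi_kg=\sum_{j\ge0}(\Pi_{2^{j+1}k}g-\Pi_{2^jk}g)$ in $L^2(P)$. By Lemma B.1 and the first bound, the gradient of the $j$-th term has norm at most $C\beta^{3/2}M(2^jk)^{-1/2}$. The series of gradients therefore converges in $L^2(P)$, and its sum is the weak gradient of $g-\Pi_kg$. Summing proves the second bound. ∎

**Completing the Proof.** If $k=0$, then $v=0$ and $\log n<4\log d$, so the gradient bound follows from $|\nabla g|\le\ell$. Suppose $k\ge1$ and let $N=n-1$. Let $\varphi=(\varphi_1,\dots,\varphi_D)$ be an orthonormal basis of the polynomials of degree at most $k$. Since $D\le(d+1)^k$, for large $d$ we have $9D^2C_0^{4k}\le d^{3k}$. The choice of $k$ gives $d^{3k}/N\le2d^{-k}$.

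With $\psi=g-\Pi_kg$, define
$$H=\frac1N\sum_{i<n}\varphi(x_i)\varphi(x_i)^\top,\qquad\xi=\frac1N\sum_{i<n}\varphi(x_i)\psi(x_i).$$
Then $\mathbb EH=I$ and $\mathbb E\xi=0$. By (F1), $\|g-\mathbb Eg\|_{L^4}\le2\ell$ and $\|g-\mathbb Eg\|\le\ell$. Hence (F2) gives $\|\psi\|_{L^4}\le3C_0^k\ell$, and then
$$\mathbb E|H-I|^2\le\frac{D^2C_0^{4k}}N\le2d^{-k},\qquad\mathbb E|\xi|^2\le\frac{9DC_0^{4k}\ell^2}N\le2d^{-k}\ell^2 .$$

Thus $H\succeq I/2$ except with probability $8d^{-k}$. When $H\succeq I/2$, the remark in Section 4 shows that $\hat f=\Pi_kg+\varphi^\top H^{-1}\xi$ up to a constant. Projection onto the ball of radius $\ell$ cannot increase the gradient error, and it ensures that this error never exceeds $2\ell$. Since $x_n$ is independent of $\hat f$, Lemmas B.1 and B.3 give
$$\mathbb E|v-\nabla g(x_n)|^2\le\frac{C\beta^3\mu^2d}{k}+16\beta kd^{-k}\ell^2+32d^{-k}\ell^2\le\frac{C(\beta,K)\,\mu^2d}{k}.$$
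Finally, $k\ge\log n/(8\log d)$. The regret bound follows from (1) with $x=x_n$ and $y=\hat x$. ∎

## C. Proof of Theorem 4.1(b)

We build a random target from the spherical $k$-spin Gaussian field. Its gradient is large on the data distribution, but the labels reveal no location at which its value is large. Put
$$k=\lceil10\log n/\log d\rceil+22,\qquad R=\sqrt{d/k}.$$
Then $k\le33\log n/\log d=O(d^{1/3})$ and $nd^{-(k-2)/10}\le d^{-2}$. All $o(\cdot)$ terms below are uniform in $n$ and in the method.

**Step 1: The field.** Write $\bar x=x/|x|$. Let $\chi(x)=\chi_0(|x|/\sqrt d)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. For a tensor $W\in(\mathbb R^d)^{\otimes k}$, define
$$\Phi(x)=\chi(x)\,\bar x^{\otimes k},\qquad F_W(x)=\langle W,\Phi(x)\rangle .$$
We claim that for unit vectors $e_1,\dots,e_j$,
$$|D^j\Phi(x)[e_1,\dots,e_j]|\le CR^{-j},\qquad 0\le j\le3. \tag{9}$$

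By polarization, it suffices to differentiate along one unit vector $e$ at a point with $|x|\ge\sqrt d/4$. Let $\zeta(t)=\overline{x+te}$ and $b(s,t)=\zeta(s)\cdot\zeta(t)$. At the origin, $b=1$, its first derivatives vanish, and its derivatives of order $r\le6$ are $O(d^{-r/2})$. At the same point,
$$|\partial_t^j\zeta^{\otimes k}|^2=\partial_s^j\partial_t^j(b^k).$$
In the chain rule, a nonzero term contains at most $j$ differentiated factors, because each must have order at least two. So this expression is $O(k^jd^{-j})$. The $j$-th derivative of $\chi$ is $O(d^{-j/2})$, and (9) follows.

Define the local seminorm
$$[F]_y=\max_{0\le j\le2}\ \sup_{|x-y|\le R}R^j\|D^jF(x)\|_{\rm op}.$$
Let $W$ be any centered Gaussian tensor with covariance at most $I$. For $j\le2$, consider the process $(x,e)\mapsto R^jD^jF_W(x)[e,\dots,e]$ on $|x-y|\le R$, $|e|\le1$. By (9), its variance is at most $C$, and its increments have standard deviation at most $C(|x-x'|/R+|e-e'|)$. Dudley's entropy bound shows that its expected absolute supremum is $O(\sqrt d)$. Gaussian concentration then gives a universal $C_1$ such that
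$$\Pr\big[[F_W]_y>C_1\sqrt d\,\big]\le e^{-d}\qquad\text{for every }y. \tag{10}$$

**Step 2: A target in $\mathcal G$.** Let $W$ be standard Gaussian, and set
$$B=\mu R^2/8,\qquad\sigma=B/(2C_1\sqrt d).$$
Let $h$ be $\sigma F_W$ clipped to $[-B,B]$. Let $h_-$ be the supremum of the semiconvex minorants of $h$, and put $g=\mathcal Mh_-$.

Then $|g|\le B$, and $\nabla g$ is $\mu$-Lipschitz by Lemma A.1. Taking $y=T_g(x)$ in (1) gives $|\nabla g|^2\le4\mu B\le\ell^2$. Hence $g\in\mathcal G$ for every $W$. Both envelope operations are nonexpansive in the supremum norm, so $g$ depends measurably on $W$.

Call $y$ *regular* if $[F_W]_y\le2C_1\sqrt d$, that is, if $[\sigma F_W]_y\le B$. At a regular point,
$$g(y)=\sigma F_W(y),\qquad\nabla g(y)=\sigma\nabla F_W(y). \tag{11}$$
To see this, let $p=\sigma\nabla F_W(y)$ and $t=|x-y|$. For all $x$,
$$|h(x)-h(y)-p\cdot(x-y)|\le\mu t^2/2 .$$
For $t\le R$ there is no clipping, and this is Taylor's theorem. For $t>R$ the left side is at most $2B+Bt/R\le3\mu t^2/8$. Thus $h$ lies between a semiconvex paraboloid and a semiconcave paraboloid that touch at $y$. The same holds for $h_-$, and then for $g$, which proves (11).

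**Step 3: The ceiling is high.** For $\sqrt d/2<|x|\le2\sqrt d$, the vector $\nabla F_W(x)$ is centered Gaussian with covariance $k|x|^{-2}(I-\bar x\bar x^\top)$. With probability $1-o(1)$, the point $X$ is therefore regular and $|\nabla F_W(X)|^2\ge k/8$. Moreover, $\mathbb E|g(X)|\le\sigma+Be^{-d}=o(\mu R^2)$. Since $\sigma^2k=\mu^2R^2/(256C_1^2)$, we obtain for large $d$
$$\mathbb E_W\,\mathfrak V(g,P)\ \ge\ c\mu R^2. \tag{12}$$

**Step 4: No method finds a high value.** Let $\tilde x$ be the method's output on the labels $\sigma F_W(x_i)$, using the same inputs and seed. By (10) and (11), $\Pr[\tilde x\ne\hat x]\le ne^{-d}=o(1)$.

Put $\nu=d^{-1/4}$, and let $\mathcal E$ be the event that for all $i$ and all $j\ne i$,
$$|x_i|\ge\sqrt d/2,\qquad|\bar x_i\cdot\bar x_j|\le\nu,\qquad|F_W(x_i)|\le d^{1/4}.$$
Gaussian and spherical tail bounds give $\Pr[\mathcal E^c]\le Cn^2e^{-c\sqrt d}=o(1)$.

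Decompose $W=W_\parallel+W_\perp$, where $W_\parallel=\sum_ic_i\Phi(x_i)$ is the projection onto the span of the $\Phi(x_i)$. Condition on the inputs, the values $F_W(x_i)$ and the seed. This fixes $\tilde x$, $W_\parallel$ and whether $\mathcal E$ occurs. The tensor $W_\perp$ remains centered Gaussian with covariance at most $I$.

On $\mathcal E$, the Gram matrix of the $\Phi(x_i)$ has unit diagonal and off-diagonal absolute row sums at most $n\nu^k\le1/2$. Hence its operator norm is at most $3/2$, and $\max_i|c_i|\le2d^{1/4}$. We claim that on $\mathcal E$,
$$[F_{W_\parallel}]_y\le Cd^{3/8}\qquad\text{for all }y. \tag{13}$$

Fix $x$ with $|x|\ge\sqrt d/4$; the field vanishes elsewhere. Let $J=\{i:|\bar x\cdot\bar x_i|>2\sqrt\nu\}$. Suppose $J$ contained $\lceil1/\nu\rceil$ indices. The sum of $(\bar x\cdot\bar x_i)^2$ over them would exceed $4$. But this sum is at most the operator norm of the Gram matrix of those $\bar x_i$, which is at most $2$. Therefore $|J|\le d^{1/4}$, and
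$$\Big|\sum_{i\in J}c_i\Phi(x_i)\Big|\le3d^{3/8}.$$
By (9), these indices contribute at most $Cd^{3/8}$ to $R^j\|D^jF_{W_\parallel}(x)\|_{\rm op}$.

For $i\notin J$ and large $d$, we have $|\bar x\cdot\bar x_i|\le d^{-1/10}$. For $j\le2$, the $j$-th derivative of $\chi(x)(\bar x\cdot\bar x_i)^k$ at $x$ then has operator norm at most $Ck^2d^{-j/2}d^{-(k-2)/10}$. These indices together contribute at most $Ck^2d^{1/4}d^{-2}=o(1)$. This proves (13).

Now apply (10) conditionally to $W_\perp$ at $y=\tilde x$. On $\mathcal E$, the point $\tilde x$ is regular with conditional probability at least $1-e^{-d}$. The conditional mean of $|F_W(\tilde x)|$ is at most $Cd^{3/8}+1$. Using (11) and $|g|\le B$,
$$\mathbb E\,g(\hat x)\le C\sigma d^{3/8}+o(B)=o(\mu R^2).$$
Together with (12), the regret averaged over $W$ is at least $c\mu d/k$. Some realization of $W$ has at least this regret, and $k\le33\log n/\log d$. ∎

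## D. Proof of Theorem 5.1

**Achievability.** By smoothness, an oracle step from $x$ gains at most
$$\Big(\lambda+\frac{\mu\lambda^2}2\Big)|\nabla g(x)|^2=\frac{(1+\lambda\mu)^2-1}{2\mu}\,|\nabla g(x)|^2 .$$
It also multiplies the gradient norm by at most $1+\lambda\mu$. Summing over the steps gives $\mathfrak J_g(x_*^m)\le\Gamma\,\mathbb E|\nabla g(X)|^2/(2\mu)$. By Theorem 4.1(a), Algorithm 1 gains at least $\mathbb E|\nabla g(X)|^2/(2\mu)-o(d)$.

**Impossibility.** Take $P=\mathcal N(0,I)$, $G=\ell(1+\lambda\mu)^{-m}$ and $r=d^{1/4}$. Let $g_\pm(x)=\phi_\pm(x^{(1)})$, where $\phi_\pm(0)=0$ and, writing $\tau=(t-r)_+$,
$$\phi_+'(t)=\big(\ell-|\ell-G-\mu\tau|\big)_+,\qquad\phi_-'(t)=\max(G-\mu\tau,-\ell).$$
Both targets lie in $\mathcal G$ and are bounded above by $O(d)$. For $t\le r$ we have $\phi_\pm(t)=Gt$. Since $\phi_+'\le\min(G+\mu\tau,\ell)$, it follows that $\phi_+'+3\phi_-'\le(4G-2\mu\tau)_+$. Therefore
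$$\phi_++3\phi_-\le4Gr+4G^2/\mu\qquad\text{everywhere}.$$

The two targets generate the same dataset except with probability at most $ne^{-r^2/2}=o(1)$. Also $|\mathbb Eg_\pm(X)|\le\ell=o(d)$. Hence every method, run on each of the two targets, satisfies
$$\mathfrak J_{g_+}(\hat x)+3\,\mathfrak J_{g_-}(\hat x)\le4G^2/\mu+o(d). \tag{14}$$

The oracle's gain on $g_-$ is nonnegative, because $\lambda\le1/\mu$. For $g_+$, compare with gradient ascent from $0$ on $Gt+\mu t^2/2$. Its iterates $t_j=((1+\lambda\mu)^j-1)G/\mu$ stay in $[0,(\ell-G)/\mu]$ for $j\le m$, and its gain is $\Gamma G^2/(2\mu)$. On this interval, $|\phi_+'(t)-G-\mu t|\le\mu r$.

Since $\phi_+'$ is $\mu$-Lipschitz and $m$ is fixed, the first coordinates of the oracle iterates differ from $t_j$ by $O(r)$ in expectation. Thus
$$\mathfrak J_{g_+}(x_*^m)=\Gamma G^2/(2\mu)+O(\ell r)=\Gamma G^2/(2\mu)+o(d).$$
For a $\theta$-competitive method with $\theta>0$, (14) now gives $\theta\Gamma G^2/(2\mu)\le4G^2/\mu+o(d)$. As $G^2$ is a positive constant times $d$, we conclude that $\theta\le8/\Gamma$. ∎

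## E. Limitation

The ceiling concerns guarantees that hold throughout $\mathcal G$. A method can exceed it on a particular target, either by chance or by exploiting additional structure. Algorithm 1 needs bounds on $\ell$ and $\mu$, and its certificate also needs a bound on $\beta$. The analysis does not cover discrete, multimodal or low-dimensional input distributions. The constants and the dimension threshold in Theorem 4.1 are not optimized, and we report no experiments.
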